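# Tensor Completion Beyond Low Rank: The Sample Exponent for Interactions of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entry of a low rank tensor is determined by one latent variable for each of its indices. We study tensors of order $k$ and side $n$ whose entries also depend, nonlinearly, on latent variables attached to sets of up to $r$ indices. Such tensors have $\Theta(n^r)$ parameters, and all of their unfoldings can have large rank. We give a polynomial time estimator that is consistent from $\omega(n^{k-(k-r+1)/2^r})$ noisy entries, with no incoherence or identifiability condition. We prove that this exponent is optimal among low-degree polynomial estimators whenever $k\ge 2^{r-1}+r-1$. In particular, the threshold for pairwise interactions is $n^{(3k+1)/4}$ for every $k\ge3$.

## 1 Introduction

Many datasets record the outcome of combining several items, such as the response to a mixture of drugs or the performance of a team. With $k$ positions and $n$ candidates for each, the outcomes form a tensor with $n^k$ entries, of which only a few can be measured.

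The usual way to predict the rest is to assume low rank. Each item then has a short feature vector, and the outcome depends only on these vectors. This excludes effects that belong to a particular pair of items. A natural richer model is
$$T(z_1,\dots,z_k)=W\big((\xi_{ab}(z_a,z_b))_{a<b}\big),$$
where the matrices $\xi_{ab}$ and the function $W$ are unknown. More generally, latent variables may be attached to sets of at most $r$ indices, as in the Aldous–Hoover representation of exchangeable arrays [3]. We call $r$ the *arity*.

If computation is free, about $n^r$ samples suffice. The question is how many are needed in polynomial time. For $r=1$ the accepted answer is $n^{k/2}$. For $r\ge2$ we know of no published answer, even for pairwise interactions. In this paper we determine the exponent, in the low-degree model of computation, for $r=2$ and every order, and for each larger $r$ once the order is large enough.

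### 1.1 Related Literature

Low rank tensors can be completed from $n^{k/2}\operatorname{polylog} n$ entries by sum of squares [5] or by methods that start from the Gram matrix of an unfolding [17, 24]. Barak and Moitra [5] relate the exponent to refuting random constraint satisfaction problems. Yu and Xi [25] reach nearly linear sample size when suitable weight vectors are supplied, by averaging out modes with those weights. Step 2 of our algorithm uses this weighted averaging, with weights that are estimated and that vary between fibers.

Chen et al. [7] recover third order tensors that are *sums* of low rank pairwise terms. Balasubramanian [4] discusses general hypergraphons, but estimates only those of arity one. A *product* of $r$-ary sign factors is a parity of $\binom kr$ out of $O(n^r)$ variables. Generic semirandom refutation [1] would need $n^{r\binom kr/2}$ entries, which is at least $n^k$ when $2\le r<k$.

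Low-degree lower bounds for estimation were developed by Schramm and Wein [20], and have been applied to graphons [15] and to planted hypergraphs and tensor PCA [11]. Those models have arity one. Our lower bound requires counting minimal sets of entries that cover every $r$-tuple evenly. For $k=r+1$ these are simplicial circuits, whose face numbers have been studied through rigidity [8, 9, 19]. Newman and Pavelka [18] use a face number bound for spheres in a first moment argument. We need all $k>r$. We borrow from Fogelsanger [9] the device of identifying two vertices and splitting the result into circuits, but we do not use rigidity.

The algorithm also draws on repeated Cauchy–Schwarz arguments from hypergraph quasirandomness [2, 22], iterative proofs of weak regularity [10, 23], and denoising through Grothendieck's inequality [12]. Passing to the entries common to two slices goes back to Sós, Erdős and Brown [21].

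### 1.2 Contributions

Our estimator competes with every bounded combination of products of $r$-ary factors, even when the true tensor has no structure. Its excess risk decays polynomially in $N/n^{k-(k-r+1)/2^r}$, where $N$ is the sample size, with no logarithmic loss. Our lower bound rests on a sharp inequality between the numbers of entries and of indices in a minimal even cover. Together they give the following thresholds.

| Arity | Parameters | Threshold | Lower bound matches for |
|---|---|---|---|
| $1$ (known exponent) | $n$ | $n^{k/2}$ | all $k\ge2$ |
| $2$ | $n^2$ | $n^{(3k+1)/4}$ | all $k\ge3$ |
| $3$ | $n^3$ | $n^{(7k+2)/8}$ | $k\ge6$ |
| $r$ | $n^r$ | $n^{k-(k-r+1)/2^r}$ | $k\ge2^{r-1}+r-1$ |

## 2 Preliminaries

Fix $1\le r<k$. Constants may depend on $k$. Put
$$\alpha=\alpha(k,r)=\frac{k-r+1}{2^r},$$
with the convention $\alpha(r,r)=0$.

A tensor of order $d$ is a function on $[n]^d$. We write $\operatorname{avg}$ for a uniform average and set $\langle g,h\rangle=\operatorname{avg}_x g(x)h(x)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are normalized in the same way. The map $\operatorname{clip}$ truncates entries to $[-1,1]$.

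For $0\le r\le d$, let $\mathcal C_r$ be the set of products
$$\chi(x)=\prod_{S\subseteq[d],\,|S|=r}f_S(x_S),\qquad |f_S|\le1 .$$
This set is closed under multiplication and negation, and it contains $\mathcal C_{r-1}$. Define
$$\|g\|_{[r]}=\max_{\chi\in\mathcal C_r}\langle g,\chi\rangle,\qquad \|Q\|_*=\min\{M\ge0:Q\in M\operatorname{conv}\mathcal C_r\}.$$
A sum of $M$ such products has $\|Q\|_*\le M$, so this norm plays the role of rank.

We write an index of order $k$ as $z=(x,u)$ with $x\in[n]^{k-1}$ and $u\in[n]$. We call $g_u=g(\cdot,u)$ a slice and $g(x,\cdot)$ a fiber.

An $n\times n$ matrix $K$ is identified with the operator $(Kf)(u)=\operatorname{avg}_{u'}K(u,u')f(u')$, whose norm is at most $\|K\|_2$. Let $\mathcal E$ be the convex set of positive semidefinite matrices with diagonal at most $1$. Their entries lie in $[-1,1]$.

## 3 Key Intuition in a Simple Setting

Suppose that $T(z)=\prod_{a<b}\xi_{ab}(z_a,z_b)$ for sign matrices $\xi_{ab}$, and that a fraction $p$ of the entries is seen with noise. In the product of two slices, every factor not involving the last mode cancels:
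$$K_x(u,u'):=T(x,u)T(x,u')=\prod_{a<k}\xi_{ak}(x_a,u)\,\xi_{ak}(x_a,u').$$
For fixed $u,u'$ this is a rank one tensor of order $k-1$, seen at density $p^2$. It can be completed once $p^2\gg n^{-(k-1)/2}$. This corresponds to $n^{(3k+1)/4}$ samples.

The matrix $K_x$ determines the fiber at $x$ up to sign. We cannot read the sign from the data, because for $k>5$ most fibers contain no observation. However,
$$\operatorname{avg}_{u'}K_x(u,u')T(x,u')=T(x,u).$$
Averaging with these weights therefore transfers all observations into slice $u$. That slice has pairwise interactions, has order $k-1$, and is now seen at density about $np$. So we can recurse.

For a general tensor nothing cancels exactly. We replace the product of two slices by a smoothed version and show that the same two steps yield a direction that correlates with the current residual. Repeating them gives the estimator.

## 4 Algorithm

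A *source* with mean $g$ and variance $\sigma^2$ produces independent draws. Each draw is a tensor with expectation $g$ whose entries are independent and have variance at most $\sigma^2$.

The smoothing operation on tensors of order $d$ is defined as follows. Let $\mathcal S$ be the family of $r$-subsets of $[d]$, and let $\mathcal S_c=\{S\in\mathcal S:c\notin S\}$. Take independent uniform variables $\nu_{c,\eta}\in[n]$ for $c\in[d]$ and $\eta\in\{0,1\}^{\mathcal S_c}$. For $\omega\in\{0,1\}^{\mathcal S}$, let $x^\omega$ be the index whose $c$-th coordinate is $\nu_{c,\omega|_{\mathcal S_c}}$. The *dual function* of $g$ is
$$\mathcal D_rg(x)=\mathbb E\Big[\prod_{\omega\ne0}g(x^\omega)\ \Big|\ x^0=x\Big].$$
It is an average over a constant number of variables, so it is computable in polynomial time.

### 4.1 Formal Algorithm Statement

Let $a$ be the constant in Lemma 1 below, and put $\varepsilon=(2n^{k-\alpha}/N)^{1/(2a)}$. If $\varepsilon>1/2$, return $0$.

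**Phase 1 (Forming draws):** Let $L=\lfloor\varepsilon^{-a}\rfloor$. Take $L$ disjoint batches of samples with independent Poisson$(N/2L)$ sizes, and return $0$ if the samples run out. Turn each batch into a tensor by adding the labels observed at each entry and multiplying by $2Ln^k/N$.

**Phase 2 (Recursive fitting):** Return $\hat T=\mathrm{Fit}_{k,r}(\varepsilon)$, run on these draws.

The procedure $\mathrm{Fit}_{r,r}$ returns one clipped draw. For $k>r$, the procedure $\mathrm{Fit}_{k,r}(\varepsilon)$ on a source with mean $g$ sets
$$q=2^{2^k},\quad \tau=(\varepsilon/8)^{2q},\quad\lambda=\tau^{2q},\quad\zeta=\frac{\lambda\varepsilon}{200q},\quad J=\lceil\zeta^{-2}\rceil .$$
It starts from $F_0=0$ and performs the steps below for $j=0,\dots,J-1$. In round $j$, subtracting $F_j$ from a draw and halving gives a draw with mean $e=(g-F_j)/2$. The letters $Y,Y'$ denote independent draws of this kind. Each step uses fresh draws, which are shared by all recursive calls within that step.

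*Step 1: Estimate a matrix for each fiber.* If $r=1$, put
$$\tilde K_x(u,u')=\operatorname{avg}_{x'}Y(x',u)Y'(x',u').$$
If $r\ge2$, then for each $u,u'$ run $\mathrm{Fit}_{k-1,r-1}(\zeta)$ on the source of entrywise products $Y_uY'_{u'}$. Call the output $G_{uu'}$, and put $\tilde K_x(u,u')=\mathcal D_{r-1}G_{uu'}(x)$. In both cases let $\hat K_x$ be the Euclidean projection of $\tilde K_x$ onto $\mathcal E$.

*Step 2: Average along fibers.* Let $B_x=\tau\hat K_x(\hat K_x+\tau I)^{-1}$, and let $B$ be the operator that applies $B_x$ to the fiber at each $x$. For each $u$, run $\mathrm{Fit}_{k-1,r}(\zeta)$ on the source $(BY)_u$. Call the output $\hat h_u$.

*Step 3: Update.* Let $w$ be the tensor with slices $w_u=\mathcal D_r\hat h_u$, and set
$$F_{j+1}=\operatorname{clip}\big(F_j+\zeta(Bw-\lambda F_j)\big).$$

The procedure returns $F_j$ for a uniformly random $j\in\{0,\dots,J-1\}$.

The projection in Step 1 is a semidefinite program. We treat it as exact. A feasible point within distance $\zeta$ of the projection would serve equally well.

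## 5 Theoretical Guarantees

**Assumption 1 (Sampling Model).** The locations $z^{(1)},\dots,z^{(N)}$ are independent and uniform in $[n]^k$.

**Assumption 2 (Observation Noise).** Given the locations and $T$, the labels $y_i\in[-1,1]$ are independent. The law of $y_i$ depends only on $z^{(i)}$ and $T$, and its mean is $T(z^{(i)})$.

**Theorem 1.** *For $1\le r<k$ there are $C,c>0$ with the following property. Under Assumptions 1 and 2, for every $T:[n]^k\to[-1,1]$, the algorithm runs in time polynomial in $n$ and $N$ and satisfies*
$$\mathbb E\|\hat T-T\|_2^2\le\inf_Q\Big\{\|Q-T\|_2^2+C(1+\|Q\|_*)\Big(\frac{n^{k-\alpha}}N\Big)^c\Big\}.$$

**Corollary 1.** *Let $T(z)=W\big((\xi_S(z_S))_{1\le|S|\le r}\big)$, where the latent variables are independent and uniform on $[0,1]$, and $W$ is a fixed unknown measurable function with values in $[-1,1]$. If $N/n^{k-\alpha}\to\infty$, then $\mathbb E\|\hat T-T\|_2^2\to0$.*

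An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in the labels. The coefficients may depend on the locations in any way.

**Theorem 2.** *Let $1\le r<k$ and $k\ge2^{r-1}+r-1$. Let $T(z)=\frac12\prod_{|S|=r}\xi_S(z_S)$ for independent uniform signs $\xi_S(z_S)$, and let the labels be $\pm1$. Under Assumptions 1 and 2, every estimator of degree $D$ satisfies*
$$\mathbb E\|\hat T-T\|_2^2\ge\frac14\Big(1-3(D+1)^k\frac N{n^{k-\alpha}}\Big).$$

### 5.1 Discussion

The tensor in Theorem 2 has $\|T\|_*\le1/2$ and has the form in Corollary 1. The zero estimator has risk $1/4$. Hence with $n^{k-\alpha-\gamma}$ samples, no estimator of degree $o(n^{\gamma/k})$ asymptotically improves on zero. With $\omega(n^{k-\alpha})$ samples, our algorithm is consistent.

The obstacle is computational. The set $\operatorname{conv}\mathcal C_r$ has at most $2^{\binom krn^r}$ extreme points. By the Rademacher bound for finite classes, least squares over this set is consistent from $\omega(n^r)$ samples.

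Theorem 2 is unconditional within its class of estimators, but it is only evidence of hardness for general algorithms. Low-degree predictions have known exceptions [6]. Here label noise is essential, since Gaussian elimination solves the noiseless problem.

We do not claim that the exponent is optimal for $r<k<2^{r-1}+r-1$, a range that is empty when $r\le2$. We have not optimized $c$ or the running time.

### 5.2 Proof Sketch

Theorem 1 follows from a guarantee that can be passed through the recursion.

**Lemma 1.** *For $1\le r\le k$ there is $a\ge1$ with the following property. Let $0<\varepsilon\le1/2$, and take a source whose mean satisfies $|g|\le1$ and whose variance is $\varepsilon^an^{\alpha(k,r)}$. Then $\mathrm{Fit}_{k,r}(\varepsilon)$ uses at most $\varepsilon^{-a}$ draws and $\operatorname{poly}(n/\varepsilon)$ time. Its output satisfies $|F|\le1$ and*
$$\mathbb E\|g-F\|_{[r]}\le\varepsilon,\qquad\mathbb E\langle F,F-g\rangle\le\varepsilon .$$

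Its proof has three ingredients. The first collects standard properties of dual functions.

**Lemma 2.** *Let $0\le r\le d\le k$, and let $g,g':[n]^d\to[-1,1]$. Then*
$$\langle g,\mathcal D_rg\rangle\ge\|g\|_{[r]}^q,\qquad\|\mathcal D_rg-\mathcal D_rg'\|_1\le q\|g-g'\|_{[r]} .$$

The second says that averaging along fibers preserves the signal.

**Lemma 3.** *Let $e:[n]^k\to[-1,1]$ and $K_x(u,u')=\mathcal D_{r-1}(e_ue_{u'})(x)$. Then $K_x\in\mathcal E$. For any $\hat K_x\in\mathcal E$, the matrices $B_x$ of Step 2 lie in $\mathcal E$, and*
$$\|e\|_{[r]}^q\le\tau^{-1}\operatorname{avg}_u\|(Be)_u\|_{[r]}+\big(\tau+\|\hat K-K\|_2\big)^{1/2}.$$
*The last norm averages over $x,u,u'$.*

The third handles arity one.

**Lemma 4.** *Let $r=1$, and suppose that the source has variance $\delta n^{k/2}$ with $\delta\le1$. Then Step 1 gives $\mathbb E\|\hat K-K\|_2^2\le172\sqrt\delta$.*

For the lower bound, a *vertex* is a pair consisting of a mode and an index. We call an element of $[n]^k$ a *point*, and identify it with its set of $k$ vertices. Its $r$-subsets are its *faces*. A *circuit* is a minimal nonempty set of points covering every face an even number of times. A monomial in the labels can predict an unobserved entry only if a circuit passes through that entry. The next lemma makes short circuits rare.

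**Lemma 5.** *If $1\le r<k$ and $\alpha\ge1/2$, then a circuit with $f$ points uses at most $\alpha f+2(r-1)$ vertices.*

The condition $\alpha\ge1/2$ is the same as $k\ge2^{r-1}+r-1$. For $(k,r)=(3,2)$, the inequality is Euler's bound for triangulated surfaces.

## References

1. J. Abascal, V. Guruswami, P. Kothari. Strongly refuting all semi-random Boolean CSPs. SODA, 2021.
2. E. Aigner-Horev, D. Conlon, H. Hàn, Y. Person, M. Schacht. Quasirandomness in hypergraphs. *Electron. J. Combin.*, 2018.
3. D. Aldous. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.*, 1981.
4. K. Balasubramanian. Nonparametric modeling of higher-order interactions via hypergraphons. *JMLR*, 2021.
5. B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
6. R. Buhai, J. Hsieh, A. Jain, P. Kothari. The quasi-polynomial low-degree conjecture is false. FOCS, 2025.
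7. S. Chen, M. Lyu, I. King, Z. Xu. Exact and stable recovery of pairwise interaction tensors. NIPS, 2013.
8. J. Cruickshank, B. Jackson, S. Tanigawa. Global rigidity of triangulated manifolds. arXiv:2204.02503.
9. A. Fogelsanger. *The generic rigidity of minimal cycles*. PhD thesis, Cornell, 1988.
10. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
11. D. Fu, Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.
12. O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.
13. T. Kasami, N. Tokura. On the weight structure of Reed–Muller codes. *IEEE Trans. Inform. Theory*, 1970.
14. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
15. Y. Luo, C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.*, 2024.
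16. F. MacWilliams, N. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
17. A. Montanari, N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 2018.
18. A. Newman, M. Pavelka. A conditional lower bound for the Turán number of spheres. arXiv:2403.05364.
19. R. Oba. Rigidity of balanced minimal cycle complexes. arXiv:2310.05005.
20. T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
21. V. Sós, P. Erdős, W. Brown. On the existence of triangulated spheres in 3-graphs, and related problems. *Period. Math. Hungar.*, 1973.
22. H. Towsner. σ-algebras for quasirandom hypergraphs. *Random Structures Algorithms*, 2017.
23. L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
24. D. Xia, M. Yuan, C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Ann. Statist.*, 2021.
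25. C. L. Yu, X. Xi. Tensor completion with nearly linear samples given weak side information. *POMACS*, 2022.

## Appendix A: Proofs

### A.1 Proof of Main Theorems

*Proof of Theorem 1.* The zero estimate has risk at most $1$, so we may assume $\varepsilon\le1/2$. Imagine first an unlimited supply of samples. By Poisson splitting, Phase 1 produces draws from a source with mean $T$ and variance $2Ln^k/N\le\varepsilon^an^\alpha$. For every $Q$, the output $F$ of Phase 2 satisfies
$$\begin{aligned}\|T-F\|_2^2&=\|T-Q\|_2^2+2\langle T-F,Q-F\rangle-\|Q-F\|_2^2\\&\le\|T-Q\|_2^2+2\|Q\|_*\|T-F\|_{[r]}+2\langle F,F-T\rangle .\end{aligned}$$
By Lemma 1, the last two terms have total expectation at most $2(\|Q\|_*+1)\varepsilon$. By Chebyshev's inequality, the batches need more than $N$ samples with probability at most $2/N\le\varepsilon$. This adds at most $\varepsilon$ to the risk. ∎

*Proof of Corollary 1.* Given $\gamma>0$, choose a polynomial within $\gamma$ of $W$ in $L^2$. Evaluate it on the latent variables to get a tensor $Q$. Then $\mathbb E\|Q-T\|_2^2\le\gamma^2$. Each monomial gives a member of $\mathcal C_r$, so $\|Q\|_*$ is bounded independently of $n$. Apply Theorem 1 conditionally on the latent variables, take the limit, and then let $\gamma\to0$. ∎

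*Proof of Theorem 2.* Put $p=N/n^k$ and $\rho=(D+1)^kpn^\alpha$. We may assume $\rho<1/3$.

Fix a point $z$ and condition on the locations. For $I\subseteq[N]$, the expectation of $T(z)\prod_{i\in I}y_i$ vanishes unless $z$ and the points $z^{(i)}$, $i\in I$, together cover every face evenly. Call $z$ *exposed* if this happens for some $I$ with $|I|\le D$. If $z$ is not exposed, then $\hat T(z)$ is orthogonal to $T(z)$, and its conditional risk is at least $1/4$.

Suppose that $z$ is exposed but not sampled. Cancel repeated locations in pairs and split the resulting even cover into circuits. One circuit contains $z$, has $f\le D+1$ points, and has all its other points sampled.

List such a circuit with $z$ first. There are at most $f^{k(f-1)}$ patterns of equalities among the coordinates. If the circuit uses $v$ vertices, Lemma 5 gives
$$v-k\le\alpha f+2(r-1)-k\le\alpha(f-1).$$
The second inequality holds because $k-\alpha=(2^r-1)\alpha+r-1\ge2(r-1)$. So each pattern has at most $n^{\alpha(f-1)}$ realizations.

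Any $f-1$ distinct points are all sampled with probability at most $p^{f-1}$. Hence $z$ is exposed with probability at most $p+\sum_{f\ge2}\rho^{f-1}\le3\rho$. Averaging over $z$ finishes the proof. ∎

### A.2 Analysis of the Recursion

*Proof of Lemma 1.* If $k=r$, take $a=2$. Both quantities are at most $\mathbb E\|g-F\|_1\le\varepsilon$.

For $k>r$ we induct on $k$. Write the variance as $\sigma^2=\delta n^\alpha$ with $\delta=\varepsilon^a$. Let $a'$ be the largest constant among the procedures called recursively. Since $\zeta\ge\varepsilon^{O(1)}$, we can choose $a$ so that $\delta\le\min\{\zeta^2,\zeta^{a'}/3\}$ and so that the $O(J\zeta^{-a'})$ draws number at most $\varepsilon^{-a}$. The running time is polynomial by induction.

Consider one round, and define $K$ from $e$ as in Lemma 3. If $r\ge2$, the source $Y_uY'_{u'}$ has mean $e_ue_{u'}$ and variance at most
$$\sigma^4+2\sigma^2\le3\delta n^{2\alpha}=3\delta n^{\alpha(k-1,r-1)}.$$
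Projection does not increase the distance to $K_x\in\mathcal E$. By induction and Lemma 2,
$$\mathbb E\|\hat K-K\|_2^2\le2\,\mathbb E\|\tilde K-K\|_1\le2q\zeta .$$
If $r=1$, Lemma 4 gives the bound $172\zeta$ instead. In both cases
$$\mathbb E\|\hat K-K\|_2\le(200q\zeta)^{1/2}\le\tau.\tag{1}$$

Condition on $B$ and put $h=Be$. The entries of each $B_x$ lie in $[-1,1]$. Hence $|h|\le1$, and $(BY)_u$ is a source with mean $h_u$ and variance at most $\sigma^2/n\le\delta n^{\alpha(k-1,r)}$. By induction, $\mathbb E\|h_u-\hat h_u\|_{[r]}\le\zeta$.

From now on, expectations include the uniform choice of the round $j$, and $F=F_j$. Put $H=\mathbb E\operatorname{avg}_u\|h_u\|_{[r]}$. Since $B$ is self-adjoint, Lemma 2 and Jensen's inequality give
$$\mathbb E\langle e,Bw\rangle=\mathbb E\operatorname{avg}_u\langle h_u,\mathcal D_r\hat h_u\rangle\ge H^q-q\zeta.\tag{2}$$

Clipping does not increase the distance to $g$, and $|Bw-\lambda F_j|\le2$. Therefore
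$$\|g-F_{j+1}\|_2^2\le\|g-F_j\|_2^2-4\zeta\langle e,Bw-\lambda F_j\rangle+4\zeta^2 .$$
Summing over rounds gives $\mathbb E\langle e,Bw-\lambda F\rangle\le1/(4\zeta J)+\zeta\le2\zeta$. Combined with (2), this yields
$$H^q-\lambda\,\mathbb E\langle e,F\rangle\le(q+2)\zeta.\tag{3}$$

Dropping $H^q$ from (3) gives $\mathbb E\langle F,F-g\rangle\le2(q+2)\zeta/\lambda\le\varepsilon$. Using $|\langle e,F\rangle|\le1$ instead gives $H^q\le2\lambda$, so $H\le2\tau^2$. By Lemma 3, (1) and Jensen's inequality,
$$(\mathbb E\|e\|_{[r]})^q\le2\tau+\sqrt{2\tau}\le3(\varepsilon/8)^q .$$
Since $g-F=2e$, we conclude that $\mathbb E\|g-F\|_{[r]}\le\varepsilon$. ∎

### A.3 Dual Functions and Averaging Along Fibers

Both proofs use one observation. If $\omega_S\ne\omega'_S$, then $x^\omega$ and $x^{\omega'}$ share variables only in the modes belonging to $S$.

*Proof of Lemma 2.* List $\mathcal S$ as $S_1,\dots,S_s$, so that $2^s\le q$. Fix $\chi=\prod_lf_{S_l}\in\mathcal C_r$. Padding $\omega$ with zeros, put
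$$I_j=\mathbb E\prod_{\omega\in\{0,1\}^j}\Big(g(x^\omega)\prod_{l>j}f_{S_l}(x^\omega_{S_l})\Big).$$
Condition on all variables in the modes of $S_{j+1}$. The factors $f_{S_{j+1}}$ are then fixed and bounded by $1$. Cauchy–Schwarz removes them and duplicates all other variables, so $I_j^2\le I_{j+1}$. Since $I_0=\langle g,\chi\rangle$ and $I_s=\langle g,\mathcal D_rg\rangle$, the first inequality follows.

For the second, let $|\phi|\le1$. Telescope $\langle\phi,\mathcal D_rg-\mathcal D_rg'\rangle$ into $2^s-1$ terms, each containing one factor $(g-g')(x^\omega)$. Fix all variables outside $x^\omega$. By the observation, the other factors multiply to a member of $\mathcal C_r$ evaluated at $x^\omega$. So each term is at most $\|g-g'\|_{[r]}$. ∎

*Proof of Lemma 3.* Use the indices $x^\omega$ that define $\mathcal D_{r-1}$ on $[n]^{k-1}$. Write $x=x^0$, let $\theta$ collect the remaining variables, and put
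$$\kappa_\theta(x,u)=\prod_{\omega\ne0}e(x^\omega,u).$$
Then $K_x(u,u')=\mathbb E_\theta\,\kappa_\theta(x,u)\kappa_\theta(x,u')$, so $K_x\in\mathcal E$. Also $0\preceq B_x\preceq\hat K_x$, so $B_x\in\mathcal E$.

Write a product attaining $\|e\|_{[r]}$ as $\psi(x)\phi_u(x)$, where $\psi\in\mathcal C_r$ and each $\phi_u\in\mathcal C_{r-1}$. Then $\|e\|_{[r]}\le\operatorname{avg}_u\|\psi e_u\|_{[r-1]}$. Put $\psi_\theta(x)=\prod_\omega\psi(x^\omega)$. Lemma 2 and Jensen's inequality give
$$\|e\|_{[r]}^q\le\operatorname{avg}_u\langle\psi e_u,\mathcal D_{r-1}(\psi e_u)\rangle=\mathbb E_\theta\langle e,\psi_\theta\kappa_\theta\rangle .$$

Decompose $e=\tau^{-1}Be+e'$. By the observation, every slice of $\psi_\theta\kappa_\theta$ lies in $\mathcal C_r$. So the first part contributes at most $\tau^{-1}\operatorname{avg}_u\|(Be)_u\|_{[r]}$.

The fibers of $e'$ are $f_x=\tau(\hat K_x+\tau I)^{-1}e(x,\cdot)$. They satisfy $\|f_x\|_2\le1$. They also satisfy $\langle f_x,\hat K_xf_x\rangle\le\tau$, because $\tau^2t/(t+\tau)^2\le\tau$ for $t\ge0$. By Cauchy–Schwarz, the square of the contribution of $e'$ is at most
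$$\operatorname{avg}_x\mathbb E_\theta\langle f_x,\kappa_\theta(x,\cdot)\rangle^2=\operatorname{avg}_x\langle f_x,K_xf_x\rangle\le\tau+\|\hat K-K\|_2 .\qquad∎$$

### A.4 Concentration of the Gram Matrix

*Proof of Lemma 4.* Put $m=n^{k-1}\ge n$, so that $\sigma^2=\delta\sqrt{mn}\le\delta m$. View $e$, $Z=Y-e$ and $Z'=Y'-e$ as $m\times n$ matrices. In this proof, matrix products and the Euclidean length $|\cdot|$ are unnormalized, and $b,b'$ range over $\{\pm1\}^n$. Write $\|M\|_\square=\max_{b,b'}b'^\top Mb$. We have
$$\tilde K-K=(Z^\top e+e^\top Z'+Z^\top Z')/m .$$

The columns $Z_u$ are independent. Let $s_u$ be independent uniform signs. For a fixed $m\times n$ matrix $V$, symmetrization and contraction [14] give
$$\begin{aligned}\mathbb E\|Z^\top V\|_\square&=\mathbb E\max_b\sum_u|Z_u^\top Vb|\\&\le\max_b\sum_u\mathbb E|Z_u^\top Vb|+2\,\mathbb E\max_b\sum_us_uZ_u^\top Vb\\&\le n\sigma\max_b|Vb|+2n\sigma\|V\|_F\ \le\ 3n\sigma\max_b|Vb|.\end{aligned}\tag{4}$$
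With $V=e$ this gives $\mathbb E\|Z^\top e\|_\square\le3\sqrt\delta\,mn^2$. The same bound holds for $e^\top Z'$.

Let $R=\mathbb E\|Z^\top Z'\|_\square/(mn^2)$. The off-diagonal part of $b^\top Z^\top Zb$ is four times the average, over sets $I\subseteq[n]$, of its part in $I\times I^c$. That block has the same law as the corresponding block of $Z^\top Z'$. Hence
$$\mathbb E\max_b|Zb|^2\le mn\sigma^2+4Rmn^2 .$$
Applying (4) with $V=Z'$ now gives $R^2\le9\delta^2+36\delta R$, so $R\le37\delta$. Altogether, $\mathbb E\|\tilde K-K\|_\square\le43\sqrt\delta\,n^2$.

Grothendieck's inequality gives $|\langle M,A\rangle|\le2\|M\|_\square/n^2$ for $A\in\mathcal E$. Since $\hat K$ is the projection of $\tilde K$ onto $\mathcal E$,
$$\|\hat K-K\|_2^2\le\langle\tilde K-K,\hat K-K\rangle\le4\|\tilde K-K\|_\square/n^2 .\qquad∎$$

### A.5 Counting the Vertices of a Circuit

We prove a weighted form of Lemma 5 that is suited to induction. Formal sums are taken modulo $2$.

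The *boundary* $\partial z$ of a point is the sum of its faces, and $\partial$ extends linearly to sets of points. The *support* of a boundary is the union of its faces. We need two consequences of the definition.

* If $\partial A=0$, then every set of at most $r$ vertices lies in an even number of points of $A$. To see this, sum over its extensions to a fixed set of $r$ modes.
* A nonzero boundary $\partial A$ with at most one support vertex in each mode is the boundary of a single point. Indeed, it has at most one face on any given $r$ modes, and that number is congruent to $|A|$. So it has exactly one face on every set of $r$ modes.

An *$r$-cube* is a set of points indexed by $t\in\mathbb F_2^r$ of the following form. In each of $\ell$ *active* modes, the vertex takes two values according to a nonzero linear form in $t$. These forms span the dual space, and the other modes are constant.

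On a given set of $r$ modes, the boundary of a cube contains all $2^r$ faces if the forms of these modes are a basis. Otherwise it contains none. So its support consists of the $2\ell$ vertices in the active modes.

We also use a classical fact about Reed–Muller codes ([13] and [16, Chapters 13 and 15]).

> Suppose that every polynomial of degree less than $r$ sums to zero over a nonempty set $A\subseteq\mathbb F_2^M$. Then $A$ is an affine subspace of dimension $r$, or $|A|\ge\frac32\cdot2^r$.

The *star* of a vertex in a circuit is the set of points containing it. Encode points by their vertex indicators. The first consequence above shows that the fact applies to every star. On an affine subspace, the indicators of one mode are affine functions that partition the subspace, so the mode is constant or active. Thus every star is an $r$-cube or has at least $\frac32\cdot2^r$ points.

A *piece* is a nonzero boundary together with one of the following types.

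| Type | Boundary | Weight |
|---|---|---|
| point | that of one point | $\alpha$ |
| cube | that of an $r$-cube with $\ell$ active modes | $\ell-r+1$ |
| free | any nonzero boundary, with $\beta$ support vertices | $\beta-2r+1$ |

A nonempty list $\mathcal F$ of pieces is *minimal* if it sums to zero and no nonempty proper sublist does. Let $v(\mathcal F)$ be the size of the union of its supports, and let $\operatorname{wt}(\mathcal F)$ be its total weight.

**Lemma 6.** *Let $1\le r<k$ and $\alpha\ge1/2$. Let $\mathcal F$ be a minimal list that does not consist of exactly two point pieces. If $\alpha<1$, assume that it has no free pieces. Then*
$$v(\mathcal F)\le\operatorname{wt}(\mathcal F)+2(r-1).$$

Lemma 5 is the case in which all pieces are distinct points.

*Proof of Lemma 6.* If $r=1$, every vertex that occurs lies in at least two supports. Every piece weighs at least half the size of its support, so the claim holds.

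For $r\ge2$ we induct on $r$, and for fixed $r$ on $v(\mathcal F)$.

**Case 1: Some support contains two vertices $p,p'$ of the same mode.** Call these vertices the *poles*. Let $\pi$ replace $p'$ by $p$. This map acts linearly on boundaries.

If $P$ is a piece and $\pi P\ne0$, we give $\pi P$ the type of $P$. When the support of $P$ contains at most one pole, this is a relabeling. When it contains both, there are two possibilities.

* A cube loses one active mode. Its weight drops by $1$, and its support loses only the poles.
* A free piece loses weight at least $1$ plus the number of non-pole vertices that leave its support.

Partition $\mathcal F$ into nonempty sublists $\mathcal F_1,\dots,\mathcal F_s$, each minimal subject to its image under $\pi$ summing to zero. Let $V_i$ be the set of non-pole vertices in the supports of $\mathcal F_i$. Each sublist is of one of three kinds:

* (a) a single cube or free piece whose image is zero;
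* (b) two point pieces with the same image;
* (c) any other list, in which case its image satisfies the hypotheses of the lemma.

For kind (c), let $m_i$ count the pieces whose support contains both poles. Let $\iota_i=1$ if $p$ lies in some support of $\pi\mathcal F_i$, and let $\iota_i=0$ otherwise. We have $v(\pi\mathcal F_i)<v(\mathcal F)$. The induction hypothesis and the weight losses above give
$$|V_i|+m_i+\iota_i\le\operatorname{wt}(\mathcal F_i)+2(r-1).\tag{5}$$

Suppose first that $s=1$. Then $\mathcal F$ is of kind (c), and $m_1\ge1$. The vertex $p$ lies in at least two supports, since $\mathcal F$ sums to zero. So if $m_1=1$, some support contains exactly one pole, and $\iota_1=1$. Thus $m_1+\iota_1\ge2$. Since $v(\mathcal F)=|V_1|+2$, inequality (5) proves the claim.

Now let $s\ge2$. The sum of $\mathcal F_i$ is nonzero and is killed by $\pi$. It therefore equals
$$\sum_{R\in L_i}\big((R\cup\{p\})+(R\cup\{p'\})\big)$$
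for a nonempty family $L_i$ of $(r-1)$-sets with $\operatorname{supp}L_i\subseteq V_i$.

Each $L_i$ is a boundary for the parameters $(k-1,r-1)$. Indeed, if the sum is $\partial A$, then $L_i$ is the boundary of the points of $A$ containing $p$, with $p$ deleted. The list $L_1,\dots,L_s$ is minimal because $\mathcal F$ is. The new value of $\alpha$ is $2\alpha\ge1$, so free pieces are allowed.

We assign a type to each $L_i$ so that
$$\operatorname{wt}(L_i)+|V_i\setminus\operatorname{supp}L_i|\le\operatorname{wt}(\mathcal F_i).\tag{6}$$

* *Kind (a), cube.* The forms of the other $\ell-1$ active modes span a hyperplane that omits the form of the pole mode. So the half of the cube containing $p$ is an $(r-1)$-cube with $\ell-1$ active modes. Give $L_i$ the cube type. Its weight is $\ell-r+1$ and its support is $V_i$.
* *Kind (a), free.* Make $L_i$ free. Its support is $V_i$, and both weights equal $|V_i|-2r+3$.
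* *Kind (b).* The two points differ only in the poles. So $L_i$ is a point piece, with weight $2\alpha$ and support $V_i$.
* *Kind (c).* Make $L_i$ free. The left side of (6) is then $|V_i|-2r+3$. Some support in $\mathcal F_i$ contains a pole, so $m_i+\iota_i\ge1$, and (5) gives (6).

The new list does not consist of two point pieces. Otherwise those pieces would be equal, and $\mathcal F$ would consist of four points with a repetition, contradicting minimality. By induction on $r$ and (6),
$$v(\mathcal F)\le2+\Big|\bigcup_i\operatorname{supp}L_i\Big|+\sum_i|V_i\setminus\operatorname{supp}L_i|\le2+\operatorname{wt}(\mathcal F)+2(r-2).$$
This completes Case 1.

**Case 2: No support contains two vertices of the same mode.** Then every piece is the boundary of a point. If a free piece is present, then $\alpha\ge1$, and its weight is $k-2r+1=2^r\alpha-r\ge\alpha$.

If two pieces have the same boundary, they form the whole list, and one of them is free. In that case $\operatorname{wt}(\mathcal F)\ge k-2r+1+\alpha\ge k-2(r-1)$, while $v(\mathcal F)=k$.

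Otherwise the points are distinct and form a circuit of some size $f$. We may give all pieces the point type, since this does not increase the weight. Note that $k-r+1\ge2^{r-1}\ge2(r-1)$, which implies $2k/3\le k-r+1$. So if every star has at least $\frac32\cdot2^r$ points, then
$$v(\mathcal F)\le\frac{kf}{\frac32\cdot2^r}\le\alpha f .$$

In the remaining situation, some star is an $r$-cube, say with $\ell$ active modes. Replace its points by one cube piece. The resulting list $\mathcal F'$ is minimal. Only the $k-\ell$ constant vertices of the cube can disappear, and $2^r\alpha=k-r+1$. Hence
$$v(\mathcal F)-(k-\ell)\le v(\mathcal F')\le v(\mathcal F),\qquad\operatorname{wt}(\mathcal F')=\operatorname{wt}(\mathcal F)-(k-\ell).$$
Case 1 applies to $\mathcal F'$, and its conclusion gives the claim for $\mathcal F$. ∎
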